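\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cyc}{Cyc}
\DeclareMathOperator*{\avg}{avg}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Optimal Community Detection with Nonparametric Degree Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A test for communities must allow for uneven node degrees. The usual remedy is to assume a formula, typically of rank one, for the edge probabilities of a network without communities. We show that no formula is needed. Our null hypothesis says only that nodes with similar expected degrees connect in similar ways, as measured by a Lipschitz constant $\Lambda$. For graphs with $n$ nodes and average degree of order at least $\log^2 n$, we (1) find the limiting power of the likelihood ratio test for two symmetric communities when the null edge probabilities are known, (2) prove that this exact power is attainable without knowing them if and only if $\Lambda=o(\sqrt{\log n})$, in which case polynomial time suffices, and (3) give a version whose significance level holds over all monotone edge probabilities, with no smoothness. For any fixed number of communities, the test has power tending to one at and above the Kesten--Stigum threshold.
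\end{abstract}

\section{Introduction}

To decide whether a network has communities, one must say what a network without them looks like. The Erd\H{o}s--R\'enyi model is too narrow an answer, since it gives every node the same expected degree. The standard answer is the Degree-Corrected Stochastic Block Model (DCSBM) \cite{KN} with one community, in which $i$ and $j$ are joined with probability proportional to $\theta_i\theta_j$.

Malinas, Song and Hero \cite{MSH} ask for a test of this null hypothesis with a controlled significance level and with power tending to one. They estimate the edge probabilities from the degrees of a single observed graph, center and rescale each entry of the adjacency matrix, and examine the extreme eigenvalues. They conjecture the level and the power, and study the receiver operating characteristic (ROC) by simulation. Their motivation is that a null model which underfits degree effects, such as a rich club, produces false alarms.

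The same concern applies to the product $\theta_i\theta_j$, which is only one of many ways for degrees to govern connections. The logistic link of the $\beta$-model \cite{CDS}, a rich club, and a preference of hubs for small nodes all depart from it, although none involves any grouping beyond the degrees. Such departures can be far larger than the faintest detectable communities. This raises two questions. What is the best possible ROC when degrees are uneven? How much of it is lost when the effect of the degrees is an unknown function?

We show that nothing is lost, and we find exactly how rough the unknown function may be. Our contributions are as follows.
\begin{enumerate}
\item We compute the limiting ROC of an oracle that knows the null edge probabilities and tests for two symmetric communities.
\item We construct a polynomial-time test with the same limiting ROC, uniformly over a nonparametric null class with Lipschitz constant $o(\sqrt{\log n})$. To our knowledge, attaining this ROC is new even for the rank-one null of \cite{MSH}.
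\item We prove that the condition $o(\sqrt{\log n})$ is necessary, whatever the running time.
\item We extend the level guarantee to every monotone matrix of edge probabilities. The oracle's ROC is retained at every monotone graphon whose degree distribution has a density.
\end{enumerate}

Section \ref{sec:prelim} sets up the hypotheses and Section \ref{sec:related} reviews earlier work. Section \ref{sec:analysis} states the results and builds the estimator on which they rest. Section \ref{sec:test} defines the test and derives its false alarm rate and power. Section \ref{sec:conclusion} lists limitations, and the Appendix contains the remaining proofs.

\section{Preliminaries}\label{sec:prelim}

We observe the adjacency matrix $A$ of a simple graph on $[n]$. Fix $\epsilon\in(0,1/2)$ and a density scale $\rho=\rho_n\in(0,1]$ such that
\[
D:=n\rho\ \ge\ \log^2 n .
\]
Tests may depend on $\epsilon$ and $\rho$. The dense setting of \cite{MSH} is $\rho=1$.

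\begin{definition}[Null classes]
A \emph{background} is a symmetric $n\times n$ matrix $M$ with entries in $[\epsilon\rho,(1-\epsilon)\rho]$. Its degrees are $d_i=\sum_jM_{ij}$. Under $\PP_M$, the entries $A_{ij}$, $i<j$, are independent $\mathrm{Bern}(M_{ij})$ variables.
\begin{itemize}
\item For $\Lambda\ge1$, the \emph{Lipschitz class} $\cL_n(\Lambda)$ consists of the backgrounds with
\[
|M_{ij}-M_{vj}|\le \Lambda\,|d_i-d_v|/n\qquad\text{for all }i,v,j\in[n].
\]
\item The \emph{monotone class} $\cM_n$ consists of the backgrounds for which $d_i\le d_v$ implies $M_{ij}\le M_{vj}$ for all $j$.
\end{itemize}
\end{definition}

A one-community DCSBM has $M_{ij}=d_id_j/\sum_vd_v$, so it lies in $\cL_n(1/\epsilon)\cap\cM_n$. More generally, suppose $M_{ij}=\rho f(x_i,x_j)$ for arbitrary points $x_i$ of an interval, with $|\partial_1f|\le C$ and $n^{-1}\sum_j\partial_1f(\cdot,x_j)\ge c>0$. Then $M\in\cL_n(C/c)$. Such a background may have full rank and need not be monotone.

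\begin{definition}[Communities on a background]
Fix $k\ge2$, a positive probability vector $\pi\in\mathbb R^k$, a nonzero symmetric $k\times k$ matrix $Q$ with $Q\pi=0$, and a Lipschitz function $g:[\epsilon,1-\epsilon]\to(0,\infty)$. Under $\QQ_M$, labels $\varphi(1),\dots,\varphi(n)$ are drawn independently from $\pi$. Given the labels, the edges are independent with probabilities
\[
P_{ij}=M_{ij}+\Delta_{ij}Q_{\varphi(i)\varphi(j)},\qquad \Delta_{ij}=\frac{\sqrt D}{n}\,g(M_{ij}/\rho).
\]
We speak of \emph{two symmetric communities of strength $\lambda>0$} when $\pi=(\frac12,\frac12)$ and $Q=\lambda\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$.
\end{definition}

The condition $Q\pi=0$ says that the label of a node does not change its expected degree. For $g(x)=x$ we get $P_{ij}=M_{ij}(1+D^{-1/2}Q_{\varphi(i)\varphi(j)})$, which is a DCSBM with $k$ communities when $M$ has rank one. We test
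\[
H_0:A\sim\PP_M\qquad\text{against}\qquad H_1:A\sim\QQ_M,
\]
where $M$ is an unknown member of the null class.

Let $\lambda$ be the spectral radius of $Q\diag(\pi)$, whose eigenvalues are real, and let $\gamma_r=\tr (Q\diag(\pi))^r$. Define
\begin{equation}\label{eq:sigma}
K_{ij}=\frac{\Delta_{ij}^2}{M_{ij}(1-M_{ij})},\qquad
\vartheta(M)=\lambda^2\|K\|,\qquad
\sigma^2(M)=\sum_{r\ge3}\frac{\gamma_r^2\tr K^r}{2r}.
\end{equation}
The entries of $K$ are of order $1/n$. The series diverges exactly when $\vartheta(M)\ge1$ (Lemma \ref{lem:trunc}), and $\vartheta(M)=1$ is the Kesten--Stigum threshold. For $\alpha\in(0,1)$, with $\Phi$ the standard normal CDF and $z_\alpha=\Phi^{-1}(1-\alpha)$, put
\[
\beta_\alpha(M)=\Phi\big(\sigma(M)-z_\alpha\big).
\]

\section{Related Work}\label{sec:related}

\paragraph{Tests with Degree Correction}
The eigenvalue tests of \cite{BS,Lei} have block model nulls, and \cite{MSH} carries their approach to the DCSBM. Small subgraph counts are used in \cite{GL}. The Signed Polygon test \cite{JKL} attains the optimal order of separation from a rank-one null, and permits more severe degree heterogeneity than we do. Further tests of low-rank models appear in \cite{JKTW,WDZLT}. These works do not treat a nonparametric null or determine the best ROC.

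\paragraph{Exact Power}
The description of a likelihood ratio by cycle counts goes back to small subgraph conditioning \cite{Janson}, and was applied to block models in \cite{MNS,Ban,MSS}. The closest predecessor of this paper is Banerjee and Ma \cite{BM}, who attain the optimal ROC in polynomial time when the background is constant. There the background has a single unknown parameter.

\paragraph{Known Inhomogeneity}
Thresholds of the form $\lambda^2\|K\|=1$ are known for spiked matrices with a given noise profile \cite{GKKZ,MKK,DK}, and there is an analogue for the DCSBM with bounded degrees \cite{GLM}. Our oracle bound combines this picture with the method of \cite{Ban}. The main novelty of this paper lies in the results for unknown $M$.

\paragraph{Degree Sorting and Measurement Error}
Sorting nodes by degree and smoothing gives consistent graphon estimates \cite{CA,BCCG}. We use this only as a first step, and then treat the observed degree as a covariate measured with error, as in \cite{FT}. Estimating powers of such a covariate by products of repeated measurements is classical \cite{HNIP}. Polynomials of logarithmic degree, paired with lower bounds by moment matching, come from functional estimation \cite{LNS,CL}. We evaluate cycle sums by color coding \cite{AYZ,HS}.

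\section{Community Detection with an Unknown Background}\label{sec:analysis}

\subsection{Analysis When the Background Is Known}

The following bound is the benchmark.

\begin{theorem}\label{thm:oracle}
Consider two symmetric communities and any sequence of backgrounds $M=M_n$. Every sequence of tests $T_n$ with $\PP_M(T_n=1)\le\alpha+o(1)$ satisfies $\QQ_M(T_n=1)\le\beta_\alpha(M)+o(1)$.
\end{theorem}
\begin{proof}
See Section \ref{sec:pforacle}.
\end{proof}

In this case, for $\vartheta(M)<1$,
\[
\sigma^2(M)=-\tfrac12\log\det(I-\lambda^2K)-\tfrac12\lambda^2\tr K-\tfrac14\lambda^4\tr K^2 .
\]
For constant $M$ this is the formula of \cite{BM}.

\subsection{Analysis Under the Nonparametric Null Hypothesis}

Our main result is that the benchmark is reached without knowledge of $M$.

\begin{theorem}\label{thm:main}
Let $1\le\Lambda_n=o(\sqrt{\log n})$, and fix $\alpha$ and $(k,\pi,Q,g)$. There is a randomized polynomial-time test $T_n$ such that
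\[
\sup_{M\in\cL_n(\Lambda_n)}\Big(\big|\PP_M(T_n=1)-\alpha\big|+\big|\QQ_M(T_n=1)-\beta_\alpha(M)\big|\Big)\longrightarrow0 .
\]
In particular, its power tends to one whenever $\vartheta(M)\ge1$.
\end{theorem}

The growth condition on $\Lambda_n$ cannot be weakened.

\begin{theorem}\label{thm:lower}
Consider two symmetric communities of any fixed strength $\lambda$, with $g(x)=x$. If $\Lambda_n\ge21\lambda\sqrt{\log n}$, then every sequence of tests satisfies
\[
\inf_{M\text{ of rank one}}\QQ_M(T_n=1)\ \le\ \sup_{M\in\cL_n(\Lambda_n)}\PP_M(T_n=1)+o(1).
\]
\end{theorem}
\begin{proof}
See Section \ref{sec:pflower}.
\end{proof}

Suppose that $\Lambda_n/\sqrt{\log n}$ does not tend to zero. Along a subsequence, Theorem \ref{thm:lower} then applies to some $\lambda>0$, and the worst-case power of a level-$\alpha$ test is at most $\alpha+o(1)$. Yet $\beta_\alpha(M)-\alpha$ is bounded away from zero. Hence \emph{the oracle's ROC is attainable uniformly on $\cL_n(\Lambda_n)$, for every strength $\lambda$, if and only if $\Lambda_n=o(\sqrt{\log n})$.}

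Smoothness can also be exchanged for monotonicity. Call a sequence of backgrounds \emph{regular} if, after relabeling the nodes, $M_{ij}=\rho f(i/n,j/n)$ for a fixed symmetric $f:[0,1]^2\to[\epsilon,1-\epsilon]$ with two properties: $f$ is nondecreasing in each variable, and $\bar f(X)=\int_0^1f(X,y)\,dy$ has an absolutely continuous law when $X$ is uniform on $[0,1]$. The function $f$ may be discontinuous, as in $f(x,y)=\frac14+\frac12\mathbf 1\{x+y>1\}$.

\begin{theorem}\label{thm:mono}
Fix $\alpha$ and $(k,\pi,Q,g)$. There is a randomized polynomial-time test $T_n$ such that
\[
\sup_{M\in\cM_n}\PP_M(T_n=1)\le\alpha+o(1),
\]
and $\QQ_M(T_n=1)=\beta_\alpha(M)+o(1)$ along every regular sequence.
\end{theorem}

Strictly above the threshold, the alternative need not be specified either.

\begin{corollary}\label{cor:univ}
In the setting of Theorem \ref{thm:main} or of Theorem \ref{thm:mono}, there is a polynomial-time test, not depending on $(k,\pi,Q,g)$, whose false alarm rate tends to zero uniformly over the null class. Its power tends to one for every $(k,\pi,Q,g)$ and every sequence of backgrounds in the class (regular, in the monotone case) with $\liminf\vartheta(M)>1$.
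\end{corollary}

Theorems \ref{thm:main} and \ref{thm:mono} and the corollary are proved in Section \ref{sec:test}.

\subsection{Estimating the Background}\label{sec:estimate}

The obstacle is a coincidence of scales. An observed degree determines $d_i$ only to within about $\sqrt D$. Over that distance $M_{ij}$ may vary by about $\sqrt D/n$, which is the size of the community signal. Averaging over nodes of similar observed degree can therefore leave a residual as strong as a community.

We instead imitate an average over nodes of similar \emph{expected} degree, with a bandwidth much smaller than $\sqrt D$. The smoothing kernel is a polynomial, so it can be estimated almost without bias. The price is a factor $n^{o(1)}$ in variance. This will be harmless because each edge of a cycle is centered with a separate, conditionally independent estimate.

\begin{lemma}\label{lem:poly}
For integers $s\ge2$ and $q\ge2s$ there are points $y_0,\dots,y_q\in[-1,1]$ and polynomials $\phi_c(t)=\sum_{j=0}^qa_{cj}t^j$, $0\le c\le q$, such that for $t\in[-1,1]$,
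\[
\phi_c(t)\ge0,\qquad\sum_c\phi_c(t)=1,\qquad\sum_c\phi_c(t)|t-y_c|^s\le C_sq^{-s}.
\]
Moreover $\sum_j|a_{cj}|\le 3^{q+1}$.
\end{lemma}
\begin{proof}
Let $N=\lfloor q/s\rfloor$. The Jackson kernel $h(x)=\big(\frac{\sin(Nx/2)}{N\sin(x/2)}\big)^{2s}$ is an even trigonometric polynomial of degree at most $q$. It satisfies $0\le h(x)\le C_s(1+q|x|)^{-2s}$ for $|x|\le\pi$, and $h(x)\ge c_s>0$ for $|x|\le\pi/q$. With $x_c=2\pi c/(q+1)$, the sum $\sum_ch(x-x_c)$ is thus a constant $h_0\ge c_s$. Set $y_c=\cos x_c$ and
\[
\phi_c(\cos x)=\frac{h(x-x_c)+h(x+x_c)}{2h_0}.
\]
The moment bound follows because $|\cos x-y_c|$ is at most the distance from $x\mp x_c$ to $2\pi\mathbb Z$. Since $0\le\phi_c\le1$, its Chebyshev coefficients are at most $2$ in absolute value. The absolute coefficients of the $j$th Chebyshev polynomial sum to at most $3^j$, which gives the last claim.
\end{proof}

The construction has a \emph{Lipschitz version}, in which $\Lambda=\Lambda_n$, and a \emph{monotone version}, in which we put $\Lambda=1$. Fix an integer $m\ge4$ and set
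\[
L=\Big(\frac{\sqrt{\log n}}{\Lambda}\Big)^{1/10},\quad w=L\sqrt{D\log n},\quad q=\Big\lceil\frac{\log n}{L}\Big\rceil,\quad p=\frac1{qL},\quad s=13m,\quad\tau=q^{-s-1}.
\]
Then $L\to\infty$, and $C^q=n^{o(1)}$ for every constant $C$. For large $n$,
\begin{equation}\label{eq:scales}
\frac{\Lambda w}{q\sqrt D}\le L^{-8},\qquad\frac{\Lambda w}{D}\le L^{-9},\qquad wp\ge1,\qquad w^2p\ge D .
\end{equation}
Write $A(i,S)=\sum_{j\in S}A_{ij}$, and write $\avg$ for an arithmetic mean.

\emph{Step 1: Roles and bins.} Independently assign each node to one of the sets $S_0,U,R_1,\dots,R_m$ with probability $1/L$ each, to one of the sets $S_{e,l}$ ($e\le m$, $l\le q$) with probability $p$ each, and otherwise to $V$. Almost all nodes go to $V$. For $i\notin S_0$ let $\hat d_i=L\,A(i,S_0)$, and say that $i$ lies in bin $\lfloor\hat d_i/w\rfloor$. Let $U_a$ be the set of nodes of bin $a$ that belong to $U$, and let $I_a$ be the rest of that bin. Call $a$ \emph{heavy} if $|I_a|\ge\sqrt n$.

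\emph{Step 2: A coarse estimate.} For heavy $a,b$, let $\bar A_{ab}$ be the mean of $A_{uv}$ over distinct $u\in U_a$ and $v\in U_b$. For $(i,j)\in I_a\times I_b$, let $\hat M_{ij}$ be the point of $[\epsilon\rho,(1-\epsilon)\rho]$ nearest to $\bar A_{ab}$. The Lipschitz version \emph{retains} every heavy pair $(a,b)$. The monotone version retains a heavy pair only if $a\pm2$ and $b\pm2$ are also heavy and
\[
\bar A_{a+2,b+2}-\bar A_{a-2,b-2}\le Lw/n .
\]
Let $\cR$ be the set of ordered pairs of distinct nodes of $V$ whose bins form a retained pair.

\emph{Step 3: Debiased estimates.} Fix $e\le m$ and a heavy bin $a$. For $i\in I_a\cap(V\cup R_e)$ define
\[
\hat t_i^{\,e,l}=\frac{A(i,S_{e,l})-\avg_{u\in U_a}A(u,S_{e,l})}{2wp},\qquad
\hat\phi^e_{ci}=\sum_{j=0}^qa_{cj}\prod_{l=1}^j\hat t_i^{\,e,l}.
\]
Let $\hat\nu_c=\avg_{v\in I_a\cap R_e}\hat\phi^e_{cv}$. For $i\in I_a\cap V$ and $j\in V$, the $e$th estimate of $M_{ij}$ is
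\begin{equation}\label{eq:estimator}
\tilde M^e_{ij}=\avg_{v\in I_a\cap R_e}\hat H^e_{iv}A_{vj},\qquad
\hat H^e_{iv}=1+\sum_{c=0}^q\frac{\hat\phi^e_{ci}\,(\hat\phi^e_{cv}-\hat\nu_c)}{\max(\hat\nu_c,\tau)} .
\end{equation}
The weights $\hat H^e_{iv}$ average to exactly one over $v\in I_a\cap R_e$.

\section{Test Statistic}\label{sec:test}

For $n\times n$ matrices $X^1,\dots,X^r$ with $r\ge3$, let
\[
\Cyc(X^1,\dots,X^r)=\frac1{2r}\sum_{i_1,\dots,i_r\text{ distinct}}X^1_{i_1i_2}X^2_{i_2i_3}\cdots X^r_{i_ri_1},
\]
and write $\Cyc_r(X)$ when all $r$ arguments equal $X$. Given a positive Lipschitz function $\psi$ on $[\epsilon,1-\epsilon]$, define
\[
\omega_{ij}=\frac{\sqrt D}{n}\,\frac{\psi(\hat M_{ij}/\rho)}{\hat M_{ij}(1-\hat M_{ij})},\qquad
Y^e_{ij}=\omega_{ij}(A_{ij}-\tilde M^e_{ij}),\qquad
\hat K_{ij}=\omega_{ij}^2\hat M_{ij}(1-\hat M_{ij})
\]
for $(i,j)\in\cR$, and set all three to zero elsewhere. For $3\le r\le m$ put
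\[
Z_r=\Cyc(Y^1,\dots,Y^r),\qquad\hat v_r=\frac{\tr\hat K^r}{2r}.
\]
The test $T_{n,m}$ takes $\psi=g$ and rejects $H_0$ when
\begin{equation}\label{eq:test}
\sum_{r=3}^m\gamma_rZ_r>z_\alpha\Big(\sum_{r=3}^m\gamma_r^2\hat v_r\Big)^{1/2}+\frac1m .
\end{equation}

To compute $Z_r$, color the nodes independently and uniformly with $r$ colors. Let $\Pi_e$ be the coordinate projection onto color $e$, with $\Pi_{r+1}=\Pi_1$. Then
\begin{equation}\label{eq:color}
\Cyc(X^1,\dots,X^r)=\frac{r^r}{2r}\,\E_{\rm color}\tr\prod_{e=1}^r\Pi_eX^e\Pi_{e+1}.
\end{equation}
We may replace this expectation by an average over $n$ independent colorings (Lemma \ref{lem:mixed}). The test then takes $O(m^2n^4)$ arithmetic operations.

\subsection{False Alarm Rate and Power}

Let $\cG$ be the $\sigma$-field generated by the roles, the labels, and the edges with an endpoint in $S_0\cup U$. Let $\cF$ be generated by $\cG$ and the edges with no endpoint in $V$. The bins, $\cR$ and $\omega$ are $\cG$-measurable. Define
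\[
K^{\psi,g}_{ij}=\frac{D}{n^2}\,\frac{\psi(M_{ij}/\rho)\,g(M_{ij}/\rho)}{M_{ij}(1-M_{ij})}\,\mathbf 1\{(i,j)\in\cR\}.
\]
Thus $K^{g,g}$ is $K$ restricted to $\cR$.

\begin{proposition}\label{prop:limit}
Fix $m$ and $\psi$. Let $M\in\cL_n(\Lambda_n)$ in the Lipschitz version, or $M\in\cM_n$ in the monotone version. Under $\QQ_M$ we have $\hat v_r=\tr(K^{\psi,\psi})^r/(2r)+o_P(1)$, and the bounded-Lipschitz distance between the conditional law of $(Z_3,\dots,Z_m)$ given $\cF$ and
\[
\bigotimes_{r=3}^m\mathcal N\Big(\frac{\gamma_r\tr(K^{\psi,g})^r}{2r},\ \hat v_r\Big)
\]
is $o_P(1)$. The same holds under $\PP_M$ with zero means. The convergence is uniform in $M$, and over alternatives for which $k$, $\max|Q_{\mu\mu'}|$, $\sup g$ and the Lipschitz constant of $g$ are bounded.
\end{proposition}
\begin{proof}
See Section \ref{sec:pfprop}.
\end{proof}

Let $\sigma_m^2(M)$ be the sum of the terms with $r\le m$ in \eqref{eq:sigma}.

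\begin{lemma}\label{lem:trunc}
We have $\inf_{n,M}\sigma_4(M)>0$, and $\sigma(M)=\infty$ if and only if $\vartheta(M)\ge1$. For each $x<\infty$, $\min(\sigma_m(M),x)\to\min(\sigma(M),x)$ as $m\to\infty$, uniformly in $n$ and $M$.
\end{lemma}
\begin{proof}
Since $c/n\le K_{ij}\le C/n$, all terms of the series are nonnegative and $\vartheta$ is bounded away from zero. The $r$th term is at most $k^2\lambda^{2r}\|K\|^{r-2}\|K\|_F^2\le C\vartheta^{r-2}$. For even $r$ it is at least $\vartheta^r/(2r)$. This proves the first two claims. Given $x$, choose $\eta>0$ and $m_0$ such that $\sigma_{m_0}\ge x$ whenever $\vartheta\ge1-\eta$. For $\vartheta<1-\eta$ the tail of the series is uniformly geometric.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:mono}]
Let $\tilde\sigma_m^2=\sum_{r=3}^m\gamma_r^2\tr(K^{g,g})^r/(2r)$. By Proposition \ref{prop:limit}, for fixed $m$ and uniformly over the null class,
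\begin{align*}
\PP_M(T_{n,m}=1)&=\E_{\PP_M}\Phi\big(-z_\alpha-1/(m\tilde\sigma_m)\big)+o(1),\\
\QQ_M(T_{n,m}=1)&=\E_{\QQ_M}\Phi\big(\tilde\sigma_m-z_\alpha-1/(m\tilde\sigma_m)\big)+o(1).
\end{align*}
The term $1/m$ in \eqref{eq:test} keeps these formulas valid when $\tilde\sigma_m$ tends to zero. By a diagonal argument they remain valid for $T_n=T_{n,m_n}$, where $m_n\to\infty$ slowly enough and $m_n=o(L)$. The first formula bounds the level by $\alpha+o(1)$.

In the Lipschitz version, and for regular sequences in the monotone version, Lemma \ref{lem:bins}(c) gives $|\cR|/n^2\to1$ in probability. For fixed $m_0$, nonnegativity of the entries of $K$ then yields
\[
\sigma_{m_0}(M)-o_P(1)\le\tilde\sigma_{m_n}\le\sigma(M).
\]
Letting $m_0\to\infty$ and using Lemma \ref{lem:trunc}, the two probabilities are $\alpha+o(1)$ and $\beta_\alpha(M)+o(1)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:univ}]
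Let $\psi_1,\psi_2,\dots$ enumerate the polynomials with rational coefficients that are positive on $[\epsilon,1-\epsilon]$. For even $m$, reject if $Z_m>m(\hat v_m^{1/2}+1)$ for some $\psi\in\{\psi_1,\dots,\psi_m\}$. Let $m=m_n=o(L)$ grow so slowly that the errors in Proposition \ref{prop:limit}, summed over these $\psi$, tend to zero uniformly under the null and over alternatives whose four listed bounds are at most $m$. The false alarm rate is at most $m\Phi(-m)+o(1)=o(1)$.

Suppose $\liminf\vartheta(M)>1+\eta$ with $\eta>0$. Since $\|K-K^{g,g}\|_F=o_P(1)$, with probability tending to one
\[
x_m:=\frac{\lambda^{2m}\tr(K^{g,g})^m}{2m}\ge\frac{(1+\eta)^m}{2m}.
\]
Choose $j$ with $\lambda g\le\psi_j\le(1+\eta)^{1/4}\lambda g$. For this $\psi_j$, the normal law approximating $Z_m$ has mean at least $x_m$ and variance at most $(1+\eta)^{m/2}x_m+o_P(1)$. Its mean exceeds the rejection threshold by a factor tending to infinity.
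\end{proof}

\section{Conclusion}\label{sec:conclusion}

Replacing the rank-one null hypothesis by a nonparametric one costs no asymptotic power, at any significance level, precisely when the Lipschitz constant is $o(\sqrt{\log n})$. This supplies the level and power guarantees sought in \cite{MSH}, at the smallest detectable scale and over a much larger null class. Our statistic differs from theirs, and their Tracy--Widom conjecture is not addressed here.

Some limitations remain. Optimality of $\beta_\alpha$ is proved for two symmetric communities. For other alternatives we prove only that this power is attained, and inefficient tests may do better. The guarantees are asymptotic: $L$ grows very slowly and $m_n$ comes from a diagonal argument, so we make no claim about moderate $n$. Finally, the power statement of Theorem \ref{thm:mono} requires the degree distribution to have a density. The class $\cM_n$ contains planted dense subgraphs on a constant background, which suggests a computational obstacle to removing that condition.

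\section{Appendix}

\subsection{Notation and Conventions}

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $\langle\cdot,\cdot\rangle$ for the Frobenius inner product, and $\circ$ for the entrywise product. An empty mean is zero. ``With high probability'' (w.h.p.) means with probability tending to one. We write $X\prec Y$ if, for every $\eta>0$, w.h.p.\ $|X|\le n^\eta Y$ simultaneously for all values of the indices involved. In Section \ref{sec:pfprop}, constants depend only on $\epsilon$, $m$, $\psi$ and the four bounds in Proposition \ref{prop:limit}, unless a subscript says otherwise. This gives the stated uniformity. The null law is the case $Q=0$.

\subsection{Proof of Proposition \ref{prop:limit}}\label{sec:pfprop}

\subsubsection{Useful Lemmas}

In the first two lemmas, $r\ge3$ is fixed and $\Xi$ is a symmetric matrix with zero diagonal and independent centered entries above the diagonal.

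\begin{lemma}\label{lem:clt}
Suppose $\E\Xi_{ij}^2\le C/n$ and $|\Xi_{ij}|\le C/\sqrt D$. Then the law of $(\Cyc_r(\Xi))_{r=3}^m$ is at bounded-Lipschitz distance $o(1)$ from that of independent centered normal variables with variances $\Cyc_r(\E[\Xi\circ\Xi])$.
\end{lemma}
\begin{proof}
$\Cyc_r(\Xi)$ is the sum, over the $r$-cycles of the complete graph, of the product of the entries on the cycle. These products are centered and orthogonal, which gives the covariances. The variances are bounded.

A joint cumulant of order $j\ge3$ is a sum over $j$-tuples of cycles. A term vanishes unless the union of the cycles is connected and each of its edges has multiplicity $l\ge2$. As $D\le n$, the term is then bounded by a constant times the product over these edges of $n^{-1}D^{-(l-2)/2}$. The union has at least as many edges as vertices. Unions with more edges than vertices contribute $O(1/n)$ in total. Otherwise the union is a single cycle with every edge of multiplicity $j$, and the total is $O(D^{-3/2})$. The method of moments along subsequences completes the proof.
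\end{proof}

\begin{lemma}\label{lem:mixed}
Let $\Xi,N^1,\dots,N^r$ be independent random matrices, and let $F^1,\dots,F^r$ be deterministic. Suppose that $\|F^e\|_F^2\le\kappa$, that $\E\|N^e\|_F^2\le\kappa\sqrt n$, and that each $X\in\{\Xi,N^1,\dots,N^r\}$ satisfies
\begin{equation}\label{eq:noise}
\E\langle W,X\rangle^2\le\kappa\|W\|_F^2/n\qquad\text{for all deterministic }W.
\end{equation}
Then, with $Y^e=\Xi+F^e-N^e$,
\[
\E\big|\Cyc(Y^1,\dots,Y^r)-\Cyc_r(\Xi)-\Cyc(F^1,\dots,F^r)\big|^2\le C_r\kappa^rn^{-1/2}.
\]
The same holds if $\Cyc(Y^1,\dots,Y^r)$ is computed from $n$ independent colorings.
\end{lemma}
\begin{proof}
Fix a coloring in \eqref{eq:color} and expand the trace into $3^r$ terms $\pm\tr(X_1\cdots X_r)$. Here $X_e=\Pi_eX\Pi_{e+1}$ with $X\in\{\Xi,F^e,N^e\}$. The factors of each term are independent, because for $r\ge3$ the blocks of $\Xi$ involve disjoint sets of edges. The projections preserve all the hypotheses.

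Applying \eqref{eq:noise} to each entry of $WX$ or $XW$ gives $\E\|WX\|_F^2\le\kappa\|W\|_F^2$ and $\E\|XW\|_F^2\le\kappa\|W\|_F^2$. These bounds also hold for $X=F^e$. Suppose that $X_a$ comes from $\Xi$ or $N^a$, and let $b\ne a$. Apply \eqref{eq:noise} to $X_a$ conditionally on the other factors, and then remove the factors on both sides of $X_b$ one at a time. This gives
\[
\E(\tr X_1\cdots X_r)^2\le\kappa^{r-1}\E\|X_b\|_F^2/n .
\]
Except in the term made only of $\Xi$ and the term made only of the $F^e$, we can choose $a$ and $b$ so that $X_b$ comes from $F^b$ or $N^b$. The bound is then $\kappa^rn^{-1/2}$. Averaging over colorings proves the first claim. The two exceptional terms have second moment at most $\kappa^r$, so sampling $n$ colorings adds a mean squared error of at most $C_r\kappa^r/n$.
\end{proof}

In both versions of the construction,
\begin{equation}\label{eq:l1}
\sum_j|M_{ij}-M_{vj}|\le\Lambda|d_i-d_v| .
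\end{equation}

\begin{lemma}\label{lem:bins}
\begin{enumerate}
\item[(a)] W.h.p., $|\hat d_i-d_i|\le w/4$ for all $i\notin S_0$, and $|S_{e,l}|\le2np$ for all $e,l$. For all heavy $a$, both $|U_a|$ and $|I_a\cap R_e|$ are at least $|I_a|/(2L)$.
\item[(b)] W.h.p., for every retained pair $(a,b)$, the entries of $M$ on $(I_a\cup U_a)\times(I_b\cup U_b)$ differ by at most $C\Lambda Lw/n$. Moreover $\max_\cR|\hat M_{ij}-M_{ij}|\le C\rho L^{-8}$.
\item[(c)] In the Lipschitz version, and for regular sequences in the monotone version, $|\cR|/n^2\to1$ in probability. This also holds if $m=m_n=o(L)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Given $\varphi(i)$, the variables $A_{ij}\mathbf 1\{j\in S_0\}$, $j\ne i$, are independent $\mathrm{Bern}(M_{ij}/L)$, because $Q\pi=0$. Bernstein's inequality and a union bound give $|\hat d_i-d_i|\le C(\sqrt{LD\log n}+L\log n)=o(w)$. Given the graph and $S_0$, the remaining roles are independent, so the bounds on set sizes follow from Chernoff's inequality. It follows that at most $D/w+2=o(\sqrt n)$ bins are occupied, and that degrees in one bin differ by at most $3w/2$.

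(b) Let $\bar M_{ab}$ be the mean of $M$ over the pairs defining $\bar A_{ab}$. There are at least $cn/L^2$ such pairs. Condition on the roles, the labels and the edges meeting $S_0$. Since $|P_{uv}-M_{uv}|\le C\sqrt D/n$, Bernstein's inequality gives, w.h.p.\ for all heavy $a,b$,
\begin{equation}\label{eq:blocks}
|\bar A_{ab}-\bar M_{ab}|\le C\big(L\sqrt{D\log n}+L^2\log n+\sqrt D\big)/n\le Cw/n .
\end{equation}
In the Lipschitz version the first claim is immediate. In the monotone version, nodes whose bins differ by at least two are correctly ordered by degree. Every entry of the block therefore lies in $[\bar M_{a-2,b-2},\bar M_{a+2,b+2}]$, and the first claim follows from the retention rule and \eqref{eq:blocks}. The second claim follows from the first, \eqref{eq:blocks} and \eqref{eq:scales}.

(c) Only $o_P(n)$ nodes lie outside $V$ or in bins that are not heavy. This settles the Lipschitz version. The parameter $m$ enters only through $V$.

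For a regular sequence, let $\mathsf P$ be the law of $\bar f(X)$ and let $\delta=w/D\to0$. By monotonicity, $|d_i/D-\bar f(i/n)|\le1/n$, and any interval $J$ contains $n\mathsf P(J)+O(1)$ of the values $\bar f(i/n)$. By (a), $|\hat d_i/D-\bar f(i/n)|\le\delta/3$.

Fix $\eta>0$. Let $G$ be the set of $y$ such that every subinterval of $[y-4\delta,y+4\delta]$ of length $\delta/4$ has $\mathsf P$-mass between $\delta/C_\eta$ and $C_\eta\delta$. By the Lebesgue differentiation theorem we can choose $C_\eta$, depending on $f$, so that $\mathsf P(G)\ge1-\eta$ for large $n$. Call $a$ good if $[(a-1)\delta,(a+2)\delta]$ meets $G$. At most $\eta n+O(1/\delta)$ nodes lie in bins that are not good. A good bin has $O(C_\eta n\delta)$ nodes. If $a$ is good, each bin $a'\in\{a-2,a,a+2\}$ contains all nodes outside $S_0$ whose value lies in the middle quarter of $[a'\delta,(a'+1)\delta]$. Since $n\delta\ge\sqrt{n\log n}$, Chernoff's inequality shows that w.h.p.\ all these bins are heavy.

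Among the good pairs of a progression $(a+4t,b+4t)$, $t\in\mathbb Z$, the intervals $[\bar M_{a-2,b-2},\bar M_{a+2,b+2}]$ have disjoint interiors and lie in $[0,\rho]$. There are $O(1/\delta)$ progressions, so the total length of all these intervals is $O(\rho/\delta)$. By \eqref{eq:blocks}, a good pair that is not retained has an interval of length at least $L\rho\delta/2$. There are thus $O(1/(L\delta^2))$ such pairs, and they contain $O(C_\eta^2n^2/L)=o(n^2)$ pairs of nodes. As $\eta$ is arbitrary, (c) follows.
\end{proof}

The bins depend on the labels, but only weakly. Put $x_{av}=(d_v-aw)/(2w)$. By Lemma \ref{lem:bins}(a), w.h.p.\ $|x_{av}|\le1$ for every $v$ in bin $a$.

\begin{lemma}\label{lem:labels}
Let $\chi:[k]\to[-C,C]$ have mean zero under $\pi$, and let $c_{av}$ be deterministic with $|c_{av}|\le C\,\mathbf 1\{|x_{av}|\le1\}$. Then
\[
\E\sum_a\Big|\sum_{v\in I_a}c_{av}\,\chi(\varphi(v))\Big|\le C'n^{3/4}.
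\]
\end{lemma}
\begin{proof}
Condition on the roles, and take distinct $v,v'\notin S_0\cup U$. Given $\varphi(v)$ and $\varphi(v')$, the pairs $(A_{vj},A_{v'j})$, $j\in S_0$, are independent. Their marginals are $\mathrm{Bern}(M_{vj})$ and $\mathrm{Bern}(M_{v'j})$. Their covariance is $O(D/n^2)$, so their correlation is $O(1/n)$. The $\chi^2$-divergence of two Bernoulli variables from the product of their marginals is their squared correlation. Hence the joint law of all these pairs has divergence $(1+O(n^{-2}))^n-1=O(1/n)$ from a law that does not depend on the two labels. The total variation distance is $O(n^{-1/2})$, and so
\[
\big|\E\big[\mathbf 1\{v,v'\in I_a\}\chi(\varphi(v))\chi(\varphi(v'))\big]\big|\le C'n^{-1/2}.
\]
Let $n_a=\#\{v:|x_{av}|\le1\}$. By Cauchy--Schwarz, the $a$th term has mean $O(n_a^{1/2}+n_an^{-1/4})$. Finally $\sum_an_a\le5n$, and only $O(\sqrt n)$ of the $n_a$ are nonzero.
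\end{proof}

\subsubsection{Proof of the Proposition}

We work on the $\cG$-measurable event described in Lemma \ref{lem:bins}(a) and (b). Write $\E_\cG$ and $\E_\cF$ for conditional expectations. Decompose $Y^e=\Xi+F^e-N^e$, where
\[
\Xi=\omega\circ(A-P),\qquad F^e=\omega\circ(P-\E_\cF\tilde M^e),\qquad N^e=\omega\circ(\tilde M^e-\E_\cF\tilde M^e).
\]
Given $\cF$, the matrix $\Xi$ depends on the edges inside $V$, and $N^e$ depends on the edges from $V$ to $R_e\cup\bigcup_lS_{e,l}$. These matrices are therefore conditionally independent. For $(i,j)\in\cR$ with $i,v\in I_a$, Lemma \ref{lem:bins}(b) gives
\begin{equation}\label{eq:size}
|\omega_{ij}|\le C/\sqrt D,\qquad P_{vj}-M_{ij}\prec\sqrt D/n .
\end{equation}

\emph{Step 1: The polynomials are estimated almost without bias.} For $i\in I_a$ with $a$ heavy, let
\[
t_i=\frac{d_i-\avg_{u\in U_a}d_u}{2w}\in[-1,1].
\]
Write $S=S_{e,l}$. The difference $\E_\cG\hat t_i^{\,e,l}-t_i$ is a sum of averages of terms of three kinds.
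\begin{itemize}
\item The term $(2wp)^{-1}\avg_{u\in U_a}(A-P)(u,S)$. Given the roles, the labels and the edges meeting $S_0$, it is a sum of independent centered variables. By \eqref{eq:scales}, its variance and its summands are at most $1/|U_a|$ in size. Bernstein's inequality shows that it is $\prec n^{-1/4}$.
\item Terms $(2wp)^{-1}\sum_{j\in S}\Delta_{vj}Q_{\varphi(v)\varphi(j)}$ with $v\notin S$. Hoeffding's inequality over the labels in $S$ shows that these are $\prec n^{-1/2}$.
\item Terms $(2w)^{-1}\sum_j(p^{-1}\mathbf 1\{j\in S\}-1)(M_{ij}-M_{uj})$ with $|d_i-d_u|\le2w$. By \eqref{eq:l1}, $\sum_j(M_{ij}-M_{uj})^2\le2\rho\Lambda w$. Hoeffding's inequality over the roles shows that these are $\prec\sqrt{\rho/w}\le n^{-1/4}$.
\end{itemize}
Thus $\E_\cG\hat t_i^{\,e,l}-t_i\prec n^{-1/4}$.

Given $\cG$, the variables $\hat t_i^{\,e,l}$ are independent over $(i,e,l)$. By \eqref{eq:scales}, each is a constant plus a sum of independent centered terms bounded by one, with total variance at most one. So each of its moments is bounded by a constant. Since $C^q=n^{o(1)}$, Lemma \ref{lem:poly} and independence over $l$ give
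\begin{equation}\label{eq:phi}
\E_\cG\hat\phi^e_{ci}-\phi_c(t_i)\prec n^{-1/4},\qquad\E_\cG|\hat\phi^e_{ci}|^j\prec1\quad\text{for each fixed }j.
\end{equation}
By Markov's inequality, $\hat\phi^e_{ci}\prec1$. For $i\in V$, \eqref{eq:phi} also holds with $\E_\cF$ in place of $\E_\cG$. For $v\in R_e$, the variable $\hat\phi^e_{cv}$ is $\cF$-measurable. As $1/\tau\prec1$, we obtain
\begin{equation}\label{eq:H2}
\E_\cF(\hat H^e_{iv})^2\prec1 .
\end{equation}

\emph{Step 2: The fluctuation of the estimator is negligible.} Since the weights $\hat H^e_{iv}$ average to one, $N^e=N'+N''$ with
\[
N'_{ij}=\omega_{ij}\avg_v(\hat H^e_{iv}-\E_\cF\hat H^e_{iv})(P_{vj}-M_{ij}),\qquad
N''_{ij}=\omega_{ij}\avg_v\hat H^e_{iv}(A_{vj}-P_{vj}).
\]
Here $i\in I_a$, and $v$ ranges over $I_a\cap R_e$.

Given $\cF$, the rows of $N'$ are independent and centered. By \eqref{eq:size} and \eqref{eq:H2}, $\E_\cF(N'_{ij})^2\prec n^{-2}$. Cauchy--Schwarz within each row gives $\E_\cF\langle W,N'\rangle^2\prec\|W\|_F^2/n$ for all $W$.

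In $N''$, the variables $A_{vj}-P_{vj}$ are independent of one another and of $\hat H^e$, and have variance at most $\rho$. Hence $\E_\cF(N''_{ij})^2\prec n^{-3/2}$, and
\[
\E_\cF\langle W,N''\rangle^2\le\sum_a\sum_{v\in I_a\cap R_e}\sum_j\frac{\rho\,|I_a|}{|I_a\cap R_e|^2}\sum_{i\in I_a\cap V}W_{ij}^2\,\omega_{ij}^2\,\E_\cF(\hat H^e_{iv})^2\prec\frac{\|W\|_F^2}{n}.
\]
Also $F^e_{ij}\prec1/n$, by \eqref{eq:size} and \eqref{eq:H2}. So w.h.p.\ Lemma \ref{lem:mixed} applies conditionally on $\cF$ with $\kappa=n^{1/(4m)}$. It yields
\begin{equation}\label{eq:split}
Z_r=\Cyc_r(\Xi)+\Cyc(F^1,\dots,F^r)+o_P(1).
\end{equation}

\emph{Step 3: The mean of the estimator is a local average.} For $i,v\in I_a$, let $\nu_c=\avg_{u\in I_a}\phi_c(t_u)$ and
\[
H_{iv}=1+\sum_c\frac{\phi_c(t_i)(\phi_c(t_v)-\nu_c)}{\max(\nu_c,\tau)}
=\sum_c\phi_c(t_i)\Big[\frac{\phi_c(t_v)}{\max(\nu_c,\tau)}+1-\frac{\nu_c}{\max(\nu_c,\tau)}\Big].
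\]
These weights are nonnegative and average to one over $v\in I_a$.

Consider polynomially many vectors $(\zeta_v)_{v\in I_a}$ with entries in $[-1,1]$, each determined by the labels, the sets $S_0$ and $U$, and the edges meeting $S_0$. We claim that
\begin{equation}\label{eq:avg}
\avg_{v\in I_a\cap R_e}\hat\phi^e_{cv}\zeta_v-\avg_{v\in I_a}\phi_c(t_v)\zeta_v\prec n^{-1/4}.
\end{equation}
Given $\cG$, the first mean has at least $\sqrt n/(2L)$ independent terms. By \eqref{eq:phi} and the Marcinkiewicz--Zygmund inequality for arbitrarily high moments, we may replace $\hat\phi^e_{cv}$ by $\phi_c(t_v)$ with an error $\prec n^{-1/4}$. Hoeffding's inequality over the roles within $I_a$ then replaces $I_a\cap R_e$ by $I_a$ with the same error. This proves \eqref{eq:avg}, and also its analogue without the factors $\hat\phi$ and $\phi$.

Apply these estimates to $\zeta_v=1$ and to $P_{vj}-M_{ij}$ divided by its largest absolute value over $v\in I_a$. From \eqref{eq:estimator}, \eqref{eq:size} and \eqref{eq:phi} we get, for $(i,j)\in\cR$,
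\[
\E_\cF\tilde M^e_{ij}-M_{ij}-\avg_{v\in I_a}H_{iv}(P_{vj}-M_{ij})\prec n^{-1/4}\sqrt D/n .
\]
Therefore $F^e=\Theta+B-\Gamma+E^e$, where $E^e_{ij}\prec n^{-5/4}$ and
\begin{gather*}
\Theta_{ij}=\omega_{ij}\Delta_{ij}Q_{\varphi(i)\varphi(j)},\qquad
B_{ij}=\omega_{ij}\avg_{v\in I_a}H_{iv}(M_{ij}-M_{vj}),\\
\Gamma_{ij}=\omega_{ij}\avg_{v\in I_a}H_{iv}\Delta_{vj}Q_{\varphi(v)\varphi(j)}.
\end{gather*}
Here $\Theta$ is the community signal, $B$ is the smoothing bias, and $\Gamma$ is the part of the signal that the smoothing removes. W.h.p.\ the entries of $\Theta$, $\Gamma$ and $E^e$ are $O(1/n)$.

\emph{Step 4: The smoothing leaves the signal intact.} Within bin $a$, $t_v-x_{av}$ is a constant of absolute value at most one. So $H_{iv}$ is a polynomial of degree at most $q$ in $x_{av}$, with coefficients that do not depend on $v$ and are $\prec1$. Hence
\[
\sum_{i,j}|\Gamma_{ij}|\prec\frac1n\sum_{j\in[n]}\sum_{\mu\in[k]}\sum_{l=0}^q\sum_a\Big|\sum_{v\in I_a}\mathbf 1\{|x_{av}|\le1\}\,x_{av}^l\,g(M_{vj}/\rho)\,Q_{\varphi(v)\mu}\Big| .
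\]
By Lemma \ref{lem:labels}, the right side has mean $O(qn^{3/4})$. Since $\Gamma_{ij}=O(1/n)$, it follows that $\|\Gamma\|_F=o_P(1)$.

\emph{Step 5: The bias is negligible.} Let $b_i=q\avg_{v\in I_a}H_{iv}|t_i-t_v|$. Use Jensen's inequality, the second formula for $H$, the bound $|t_i-t_v|^s\le2^{s-1}(|t_i-y_c|^s+|t_v-y_c|^s)$, and Lemma \ref{lem:poly}. They give
\begin{equation}\label{eq:b}
\avg_{i\in I_a}b_i^s\le q^s\avg_{i,v\in I_a}H_{iv}|t_i-t_v|^s\le2^sC_s+2^sq^s\sum_{c:\,\nu_c<\tau}\nu_c\le C .
\end{equation}

Expand $\Cyc(F^1,\dots,F^r)$ by multilinearity. We have $|\Cyc(X^1,\dots,X^r)|\le\prod_e\|X^e\|_F$. Therefore every term without a factor $B$, apart from $\Cyc_r(\Theta)$, is $o_P(1)$.

In the Lipschitz version, $|d_i-d_v|=2w|t_i-t_v|$ and \eqref{eq:scales} give $|B_{ij}|\le CL^{-8}b_i/n$. By \eqref{eq:b}, $\|B\|_F\le CL^{-8}$, so the terms containing $B$ are $o_P(1)$ too.

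In the monotone version $\sqrt{\log n}=L^{10}$. Lemma \ref{lem:bins}(b), \eqref{eq:l1} and \eqref{eq:scales} give
\[
|B_{ij}|\le CL^{12}/n,\qquad\sum_j|B_{ij}|\le CL^{-8}b_i .
\]
By \eqref{eq:b}, at most $CnL^{-s}$ nodes have $b_i>L$. The tuples $(i_1,\dots,i_r)$ containing such a node contribute $O(L^{12m-s})=o(1)$. At all other nodes, the absolute row sums of $B$ are $O(L^{-7})$. For the remaining tuples, bound one factor by its largest entry and sum the other $r-1$ factors along rows. If some factor is not $B$, take it as the factor bounded entrywise. A term containing $B$ is then $O(L^{-7})$. If all the factors are $B$, the term is $O(L^{12-7(r-1)})=O(L^{-2})$, because $r\ge3$.

In both versions, then,
\begin{equation}\label{eq:F}
\Cyc(F^1,\dots,F^r)=\Cyc_r(\Theta)+o_P(1).
\end{equation}

\emph{Step 6: The limit.} For a matrix with entries $O(1/n)$, $\Cyc_r$ changes by $o(1)$ if we alter each entry by $o(1/n)$, add or delete $o(n)$ nodes, or allow repeated indices. By Lemma \ref{lem:bins}(b), for $(i,j)\in\cR\cap(I_a\times I_b)$ both $n\omega_{ij}\Delta_{ij}$ and $nK^{\psi,g}_{ij}$ are uniformly within $o(1)$ of a bounded number $\kappa_{ab}$. Set $\kappa_{ab}=0$ if $(a,b)$ is not retained. Let $n_{a\mu}$ count the nodes of $I_a$ with label $\mu$. With cyclic indices,
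\[
2r\Cyc_r(\Theta)=\sum_{a_1,\dots,a_r}\ \sum_{\mu_1,\dots,\mu_r}\ \prod_{e=1}^r\frac{n_{a_e\mu_e}}{n}\,\kappa_{a_ea_{e+1}}Q_{\mu_e\mu_{e+1}}+o_P(1).
\]
Lemma \ref{lem:labels} gives $\sum_{a,\mu}|n_{a\mu}-\pi_\mu|I_a||=o_P(n)$. After $n_{a\mu}$ is replaced by $\pi_\mu|I_a|$ the sum factorizes, so
\[
2r\Cyc_r(\Theta)=\gamma_r\tr(K^{\psi,g})^r+o_P(1).
\]
Likewise, $\E_\cF\Xi_{ij}^2$, $\hat K_{ij}$ and $K^{\psi,\psi}_{ij}$ agree up to $o(1/n)$ uniformly. Apply Lemma \ref{lem:clt} conditionally on $\cF$, and combine it with \eqref{eq:split} and \eqref{eq:F}. This proves the proposition. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:oracle}}\label{sec:pforacle}

We may pass to a subsequence along which $\sigma(M)\to\sigma_*$ and $\sigma_m(M)\to s_m$ for every $m$. If $\sigma_*=\infty$ there is nothing to prove. Otherwise Lemma \ref{lem:trunc} gives $s_m\to\sigma_*>0$.

Let $\mathsf L=d\QQ_M/d\PP_M$, and let $\xi_1,\dots,\xi_n$ be independent uniform signs. Averaging over two independent labelings gives
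\[
\E_{\PP_M}\mathsf L^2=\E\prod_{i<j}(1+\lambda^2K_{ij}\xi_i\xi_j)=\sum_{G}\ \prod_{ij\in G}\lambda^2K_{ij},
\]
where $G$ ranges over the graphs on $[n]$ in which all degrees are even. Each such graph is a union of edge-disjoint cycles. Thus
\[
\E_{\PP_M}\mathsf L^2\le\prod_{\text{cycles }G}\Big(1+\prod_{ij\in G}\lambda^2K_{ij}\Big)\le e^{\sigma^2(M)}.
\]

Let $\omega^*_{ij}=\Delta_{ij}/(M_{ij}(1-M_{ij}))$ for $i\ne j$, with $\omega^*_{ii}=0$, and let $Z^*=\sum_{r=3}^m\lambda^r\Cyc_r(\omega^*\circ(A-M))$. Under $\PP_M$, Lemma \ref{lem:clt} shows that $Z^*$ converges in law to $\mathcal N(0,s_m^2)$. Under $\QQ_M$, condition on the labels and apply Lemma \ref{lem:mixed} with $\Xi=\omega^*\circ(A-P)$, $N^e=0$ and $F^e=\Theta^*:=\omega^*\circ(P-M)$. The variable $\Cyc_r(\Theta^*)$ has mean $\lambda^r\tr K^r/(2r)+O(1/n)$. Changing one label changes it by $O(1/n)$, so its variance is $O(1/n)$ by the Efron--Stein inequality. With Lemma \ref{lem:clt}, $Z^*$ converges in law to $\mathcal N(s_m^2,s_m^2)$.

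For $f_x(z)=\min(e^{z-s_m^2/2},x)$ we have
\[
\E_{\PP_M}(\mathsf L-f_x(Z^*))^2=\E_{\PP_M}\mathsf L^2-2\,\E_{\QQ_M}f_x(Z^*)+\E_{\PP_M}f_x(Z^*)^2 .
\]
Letting $n\to\infty$ and then $x\to\infty$, the limit superior of the right side is at most $e^{\sigma_*^2}-e^{s_m^2}$. This tends to zero as $m\to\infty$. Hence, under $\PP_M$, $\mathsf L$ converges in law to $\exp\mathcal N(-\sigma_*^2/2,\sigma_*^2)$, and it is bounded in $L^2$.

Finally, every test and every $c>0$ satisfy $\QQ_M(T_n=1)\le c\,\PP_M(T_n=1)+\E_{\PP_M}(\mathsf L-c)_+$. With $c=\exp(z_\alpha\sigma_*-\sigma_*^2/2)$, the right side is at most $\Phi(\sigma_*-z_\alpha)+o(1)$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:pflower}

We hide the label of each node in the fine structure of its expected degree. Let $J=\lceil\log n\rceil$, $\delta=1/(10\sqrt{DJ})$ and $b=\lambda/\sqrt D$. Draw $X_1,\dots,X_n$ independently from $\mathrm{Bin}(J,1/2)$ and put $x_i=1+\delta X_i$, so that $x_i=1+o(1)$ uniformly. Given signs $\xi_i$, generate a graph with edge probabilities
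\[
M'_{ij}=\tfrac\rho2\,x_ix_j\,(1+b\,\xi_i\xi_j).
\]
In model 1 the signs are uniform and independent of everything else. This model is a mixture of the laws $\QQ_M$ over the rank-one backgrounds $M_{ij}=\rho x_ix_j/2$. In model 0 we set $\xi_i=(-1)^{X_i}$. It suffices to show that w.h.p.\ $M'\in\cL_n(\Lambda_n)$ in model 0, and that the two laws of the graph are at total variation distance $o(1)$.

\emph{Model 0 lies in the null class.} The entries of $M'$ equal $\rho(\frac12+o(1))$, so $M'$ is a background. Since $\E x_j\xi_j=0$, w.h.p.\ $|\sum_jx_j\xi_j|\le n^{2/3}$. If $X_i=X_v$, then rows $i$ and $v$ of $M'$ coincide. Otherwise $|x_i-x_v|\ge\delta$, and $b/\delta=10\lambda\sqrt J$. Writing $d'$ for the degrees of $M'$, we get
\begin{align*}
|M'_{ij}-M'_{vj}|&\le(1+o(1))\tfrac\rho2\,(1+20\lambda\sqrt J)\,|x_i-x_v|,\\
|d'_i-d'_v|&\ge\tfrac\rho2\big(n|x_i-x_v|-3bn^{2/3}\big)\ge(1-o(1))\tfrac\rho2\,n\,|x_i-x_v|.
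\end{align*}
Hence $M'\in\cL_n(21\lambda\sqrt{\log n})$ for large $n$.

\emph{The models are indistinguishable.} Pass from model 0 to model 1 by changing the law of $(X_i,\xi_i)$ for one node $i$ at a time. The sign $\xi_i$ is uniform in both models. Condition on it and on the parameters of all other nodes. Only the law of row $i$ is then affected. The two conditional laws of $X_i$ differ by the signed measure
\[
\varsigma(y)=\xi_i(-1)^y\binom Jy2^{-J},\qquad y=0,\dots,J.
\]
It annihilates polynomials of degree less than $J$, and $\sum_y|\varsigma(y)|=1$.

Given $X_i=y$, the entries of row $i$ are independent $\mathrm{Bern}(c_j(1+\delta y))$, where $c_j=\frac\rho2x_j(1+b\xi_i\xi_j)\le2\rho/3$. Let $\mathsf L_y$ be their likelihood ratio relative to $y=0$. Under the law with $y=0$,
\[
\E\,\mathsf L_y\mathsf L_{y'}=\prod_{j\ne i}\Big(1+\frac{c_j\delta^2yy'}{1-c_j}\Big).
\]
The coefficient of $(yy')^r$ lies between $0$ and $(2D\delta^2)^r/r!$. Therefore
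\[
\E\Big(\sum_y\varsigma(y)\mathsf L_y\Big)^2\le\sum_{r\ge J}\frac{(2D\delta^2J^2)^r}{r!}=\sum_{r\ge J}\frac{(J/50)^r}{r!}\le\sum_{r\ge J}\Big(\frac{\mathrm e}{50}\Big)^r=O(n^{-2.9}).
\]
By Cauchy--Schwarz, each change costs $O(n^{-1.45})$ in total variation. The $n$ changes together cost $o(1)$. \hfill$\square$

\end{document}
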